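\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Co}{\overline{\mathcal{C}}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bT}{\mathbf{T}}

\begin{document}

\title{Conditions for Tightness of the Pairwise MAC Bound for the 3-User Gaussian Interference Channel with Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region of the real 3-user Gaussian interference channel with strong interference is contained in an intersection of 2-user multiple access regions. Chaaban and Sezgin showed that this bound is tight when every receiver has one very strong interferer. We show that it is tight on a larger set, which includes an open set of channels where one receiver has no very strong interferer and cannot decode all three messages. For strictly strong interference, we also prove a converse which identifies channels where no code achieves the bound. The result is a necessary and sufficient condition for tightness, at every power, whenever the interference is strictly strong and no pair of users is very strong in both directions. If one or two pairs are very strong in both directions, we obtain such a condition outside one explicit interval for each cross gain.
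\end{abstract}

\section{Introduction}
For the 2-user Gaussian interference channel (IC), strong interference is a solved case. Carleial \cite{Carleial} showed that very strong interference costs no rate. Sato \cite{Sato} and Han and Kobayashi \cite{HK} showed that under strong interference, the capacity region is the intersection of two multiple access channel (MAC) regions.

With three users, Sato's argument applies to each strong link and gives what we call the pairwise MAC bound. Chaaban and Sezgin \cite{CS} proved that this bound is the capacity region under mixed strong-very strong interference, where each receiver can decode one interferer at its single-user rate while treating the other two signals as noise. This was extended in \cite{AR} to $K$ users, with one strong and $K-2$ very strong interferers per receiver. Other conditions under which all messages should be decoded were given in \cite{Farsani}; in the Gaussian case, they require certain gains to be exactly proportional. Sum capacity results and outer bounds appear in \cite{Tuninetti,Nam,CMB}.

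Decoding all messages is not the only option. Lattice codes allow a receiver to decode the sum of its interferers. They enlarge the very strong regime of the symmetric IC \cite{SJVJ}, and they give approximate capacity results for the many-to-one IC \cite{BPT} and the symmetric IC \cite{OEN}, as well as exact results for some symmetric many-to-one channels \cite{ZG}. Hence the failure of joint decoding does not by itself show that the pairwise MAC bound is loose.

In this paper, we ask for which channels the conclusion of \cite{CS} holds. We call a receiver overloaded if its 3-user MAC sum capacity is below the largest sum rate of the pairwise bound. If no receiver is overloaded, the bound is tight by an elementary argument, and this case already contains the theorem of \cite{CS}. Our contribution concerns overloaded receivers. First, if the interference is strictly strong and one of the active pairwise constraints comes from an overloaded receiver, then no code achieves the bound. Second, if the pairwise constraints of all overloaded receivers are inactive by an explicit margin, which is at most half a bit, then the bound is achieved exactly. The second statement requires that at most one receiver is overloaded, or that the bound is not a box. Neither statement needs symmetry, rational gains, a high-power limit, or an outage set. To our knowledge, both are new.

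The converse uses Talagrand's inequality \cite{Talagrand}, which Polyanskiy and Wu \cite{PW} applied to the corner point of the 2-user IC. It also uses couplings with a mutual information constraint, as in \cite{BWO}, and a lower bound of Sudakov type (see \cite{Liu} for minoration in a converse proof). The achievable scheme combines rate splitting \cite{HK} with the linear syndromes of K\"orner and Marton \cite{KM}, in the spirit of the coset codes of \cite{PP,LFPNG}.

Section \ref{Model} fixes the notation. Section \ref{Main} presents two examples and then the general result, and Section \ref{Conclusion} lists what remains open. The proofs are in the appendices.

\section{System Model}
\label{Model}
Receiver $j\in\{1,2,3\}$ observes
\[
Y_j=h_{1j}X_1+h_{2j}X_2+h_{3j}X_3+Z_j,
\]
where $h_{ij}\in\mathbb{R}$ is the gain of the link $i\to j$ and the noise $Z_j\sim\mathcal{N}(0,1)$ is i.i.d. over time. Each transmitter has power constraint $P$ and an independent, uniformly distributed message for its own receiver. The capacity region $\Cc$ is the closure of the set of rate triples achievable with vanishing average error probability.

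Logarithms are natural unless rates are quoted in bits, and $\h$ denotes differential entropy. The letters $i,j,k$ denote distinct users. We write $C(x)=\frac12\log(1+x)$ and $[x]^+=\max\{x,0\}$. The received powers are $S_{ij}=h_{ij}^2P$ and $S_{ii}=h_{ii}^2P$, and we set
\begin{align*}
c_i&=C(S_{ii}), & w_{ij}&=C(S_{jj}+S_{ij}),\\
t_j&=C(S_{1j}+S_{2j}+S_{3j}), & m_{ij}&=m_{ji}=\min\{w_{ij},\,w_{ji},\,c_i+c_j\}.
\end{align*}

Throughout the paper the interference is \emph{strong}, i.e., $S_{ij}\ge S_{ii}>0$ for all $i\ne j$. It is \emph{strictly strong} if $S_{ij}>S_{ii}$ for all $i\neq j$. Strong interference implies
\begin{equation}
\label{mlow}
m_{ij}\ge C(S_{ii}+S_{jj})>\max\{c_i,c_j\}.
\end{equation}
By \cite[Lemma 1]{CS}, it also implies the pairwise MAC bound
\begin{equation}
\label{outer}
\Cc\subseteq\Co=\left\{R\in\mathbb{R}_+^3:\ R_i\le c_i,\ \ R_i+R_j\le m_{ij}\ \text{ for all } i\ne j\right\}.
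\end{equation}

\section{Main Result}
\label{Main}
We begin with some terminology and a lemma on the shape of $\Co$. Let
\[
\Sigma=\min\left\{c_1+m_{23},\ c_2+m_{13},\ c_3+m_{12},\ \tfrac12(m_{12}+m_{13}+m_{23})\right\}.
\]

\begin{definition}
Let $\Theta_{ij}=\min\{1+S_{ii}+S_{ji},\ (1+S_{ii})(1+S_{jj})\}$.
\begin{itemize}
\item The link $i\to j$ is \emph{binding} if $S_{ij}\le\Theta_{ij}-1-S_{jj}$, or equivalently $w_{ij}=m_{ij}$.
\item The link $i\to j$ is \emph{slack} if $S_{ij}\ge\Theta_{ij}$, or equivalently $\frac12\log S_{ij}\ge m_{ij}$.
\item The pair $\{i,j\}$ is \emph{coupled} if $m_{ij}<c_i+c_j$.
\item Receiver $j$ is \emph{overloaded} if $t_j<\Sigma$.
\end{itemize}
\end{definition}

A slack link is never binding, and every coupled pair has a binding link. A pair is uncoupled exactly when both of its links are very strong in the 2-user sense, $S_{ij}\ge S_{ii}(1+S_{jj})$. Thus $\Co$ is a box exactly when no pair is coupled.

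\begin{lemma}
\label{Geo}
Under strong interference, the following hold.
\begin{enumerate}
\item[(a)] The largest sum rate in $\Co$ is $\Sigma$.
\item[(b)] If receiver $j$ is not overloaded, then $\Co$ lies in the capacity region of the 3-user MAC to receiver $j$.
\item[(c)] If the links $i\to j$ and $k\to j$ are binding and the pairs $\{i,j\}$ and $\{k,j\}$ are coupled, then some $R\in\Co$ satisfies $R_j=c_j$, $R_i+R_j=w_{ij}$, and $R_1+R_2+R_3>t_j$. In particular, receiver $j$ is overloaded.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{AppGeo}.
\end{proof}

By part (b), if no receiver is overloaded, then Gaussian codebooks with joint decoding achieve $\Co$. The very strong condition of \cite{CS} at receiver $j$ is $S_{kj}\ge S_{kk}(1+S_{jj}+S_{ij})$. It is equivalent to $t_j\ge c_k+w_{ij}$, and so it implies $t_j\ge\Sigma$. The regime of \cite{CS} therefore has no overloaded receiver. The next two examples show the two things that can happen when there is one.

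Consider first the cyclic channel with unit direct gains and
\[
h_{21}^2=h_{32}^2=h_{13}^2=\beta,\qquad h_{31}^2=h_{12}^2=h_{23}^2=\alpha,
\]
where $1<\beta<1+P$ and $\alpha\ge\beta$. Put $u=1+P+\beta P$. The region $\Co$ does not depend on $\alpha$, every receiver has a binding link, and $\Sigma=\frac34\log u$. According to \cite{CS}, $\Cc=\Co$ if $\alpha\ge u$. We will see that
\[
\Cc=\Co\quad\text{if and only if}\quad \alpha\ge\frac{u(\sqrt u-1)}{P}.
\]
For fixed $\beta$, this threshold grows like $\sqrt P$, whereas $u$ grows like $P$. For the values $P=5$ and $\beta=1.21$ used in \cite{CS}, the sufficient threshold $12.05$ is replaced by the exact threshold, approximately $5.96$.

Next, consider the channel with
\[
S_{11}=S_{22}=S_{33}=15,\quad S_{12}=S_{13}=16,\quad S_{21}=S_{31}=33,\quad S_{23}=S_{32}=500.
\]
In bits, $\Co$ is given by
\[
R_1,R_2,R_3\le2,\qquad R_1+R_2\le2.5,\qquad R_1+R_3\le2.5,
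\]
so $\Sigma=4.5$. Receiver 1 is overloaded, since $t_1\approx3.18$. Both of its interferers are far from very strong: the condition of \cite{CS} would require a received power of $735$ instead of $33$. However, both links into receiver 1 are slack, since $\Theta_{21}=\Theta_{31}=32$, and the other receivers are not overloaded. If users 2 and 3 align their codes at receiver 1, that receiver has to resolve only their sum, and we will see that $\Cc=\Co$. All the inequalities involved are strict, so $\Cc=\Co$ also holds in a neighborhood of this channel.

The general statement is as follows.

\begin{theorem}
\label{Thm}
Consider a real 3-user Gaussian IC with strong interference.
\begin{enumerate}
\item[(a)] If the interference is strictly strong and some link into an overloaded receiver is binding, then $\Cc\ne\Co$.
\item[(b)] Suppose that at most one receiver is overloaded, or that some pair is coupled. If every cross link into an overloaded receiver is slack, then $\Cc=\Co$.
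\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is proved in Appendix \ref{AppConv} and part (b) in Appendix \ref{AppAch}.
\end{proof}

\begin{corollary}
\label{Cor}
Let the interference be strictly strong.
\begin{enumerate}
\item[(a)] If all three pairs are coupled, then $\Cc=\Co$ if and only if $\min\{t_1,t_2,t_3\}\ge\Sigma$.
\item[(b)] Suppose that some pair is coupled and that no cross link satisfies
\begin{equation}
\label{window}
\Theta_{ij}-1-S_{jj}<S_{ij}<\Theta_{ij}.
\end{equation}
Then $\Cc=\Co$ if and only if $t_j\ge\Sigma$ for every receiver $j$ that has a binding incoming link.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), sufficiency follows from Lemma \ref{Geo}(b). For necessity, suppose that some receiver is overloaded. There are at least three binding links. Either every receiver has one, or some receiver has two and is overloaded by Lemma \ref{Geo}(c). In both cases Theorem \ref{Thm}(a) applies. In (b), every cross link is binding or slack, so the two parts of the theorem cover all cases.
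\end{proof}

The first example is an instance of Corollary \ref{Cor}(a), and the second of Theorem \ref{Thm}(b). Since $m_{ij}\ge c_j$, a link is slack as soon as $w_{ij}\ge m_{ij}+\frac12\log2$. Thus \eqref{window} can hold only if the constraint $R_i+R_j\le w_{ij}$ is inactive by less than half a bit.

\section{Conclusion}
\label{Conclusion}
For strictly strong interference with all three pairs coupled, we determined exactly when the pairwise MAC bound is the capacity region. With one or two coupled pairs, we did so outside the intervals \eqref{window}, and found channels where the bound is tight although a receiver cannot decode all messages. The theorem does not decide all channels inside these intervals, which matter most at low power because a slack link needs $S_{ij}>1$. It also does not decide all channels that have no coupled pair and several overloaded receivers, and its converse excludes the boundary $S_{ij}=S_{ii}$. Where the bound is not tight, we have not determined the capacity region.

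\appendices

\section{Proof of Lemma \ref{Geo}}
\label{AppGeo}
(a) Each of the four terms defining $\Sigma$ bounds the sum rate in $\Co$, so it suffices to attain one of them. Put $e_{ij}=c_i+c_j-m_{ij}$ and $d_i=c_i-R_i$. By \eqref{mlow}, $0\le e_{ij}<\min\{c_i,c_j\}$. The region $\Co$ is described by $0\le d_i\le c_i$ and $d_i+d_j\ge e_{ij}$.

\emph{Case 1:} One of the $e_{ij}$ is at least the sum of the other two, say $e_{23}\ge e_{12}+e_{13}$. Then
\begin{equation}
\label{point1}
(d_1,d_2,d_3)=(0,\ e_{12},\ e_{23}-e_{12})
\end{equation}
is feasible. It has $R_1=c_1$, $R_1+R_2=m_{12}$, and $R_2+R_3=m_{23}$, so its sum rate is $c_1+m_{23}$.

\emph{Case 2:} Each $e_{ij}$ is less than the sum of the other two. Then all $e_{ij}$ are positive, and
\begin{equation}
\label{point2}
d_i=\tfrac12(e_{ij}+e_{ik}-e_{jk})
\end{equation}
satisfies $0<d_i<e_{ij}$. It has $R_i+R_j=m_{ij}$ for all pairs, so it is feasible and its sum rate is $\frac12(m_{12}+m_{13}+m_{23})$.

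Note that all rates are positive at both points.

(b) Let $R\in\Co$. Apart from $R_i+R_k\le C(S_{ij}+S_{kj})$, all MAC constraints at receiver $j$ follow directly from \eqref{outer}, strong interference, and $\Sigma\le t_j$. To obtain the remaining one, replace $R_j$ by
\[
R_j'=t_j-C(S_{ij}+S_{kj})=C\left(\frac{S_{jj}}{1+S_{ij}+S_{kj}}\right).
\]
By \eqref{mlow}, $R_j'\le C(S_{jj}/(1+S_{ii}))\le m_{ij}-c_i\le c_j$, and the same holds with $k$ in place of $i$. The new point therefore lies in $\Co$. Hence $R_i+R_k+R_j'\le\Sigma\le t_j$, as required.

(c) Let $x=S_{ij}/(1+S_{jj})$ and $y=S_{kj}/(1+S_{jj})$. The assumptions give $m_{ij}=c_j+C(x)$, $m_{kj}=c_j+C(y)$, $x<S_{ii}$, and $y<S_{kk}$. Hence the point
\[
R_j=c_j,\qquad R_i=C(x),\qquad R_k=\min\{C(y),\ m_{ik}-C(x)\}
\]
lies in $\Co$. Both $C(x)+C(y)$ and $m_{ik}\ge C(S_{ii}+S_{kk})$ exceed $C(x+y)=t_j-c_j$. Thus the sum rate exceeds $t_j$.

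\section{Proof of Theorem \ref{Thm}(a)}
\label{AppConv}
Fix $R\in\Cc$ and a sequence of codes with length $n\to\infty$, rates tending to $R$, and vanishing error probability. In this appendix, $X_i,Y_j,Z_j$ are vectors in $\mathbb{R}^n$. The codewords $X_i$ are independent and finitely valued, with $\E\|X_i\|^2\le nP$. After subtracting their means, we may assume $\E X_i=0$. We write $N$ for a standard Gaussian vector that is independent of everything else. Fano's inequality and strong interference give
\begin{equation}
\label{fano}
nR_i\le I(X_i;h_{ii}X_i+N)+o(n)\le I(X_i;h_{ij}X_i+N)+o(n).
\end{equation}

We use Talagrand's inequality \cite{Talagrand} in the following form. For $u>0$, any random vector $A$ can be coupled with a vector $A'\sim\mathcal{N}(0,uI_n)$ so that
\begin{equation}
\label{T2}
\E\|A-A'\|^2\le2u\,D\big(P_A\,\|\,\mathcal{N}(0,uI_n)\big).
\end{equation}
If $\E\|A\|^2\le nu$, the divergence is at most $\frac n2\log(2\pi eu)-\h(A)$.

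\subsection{Codewords that become Gaussian in noise}
For sequences of centered random vectors, write $A\simeq A'$ if they can be coupled with $\E\|A-A'\|^2=o(n)$. Call $A$ \emph{smoothable} if
\[
A+\sqrt s\,N\simeq\sqrt v\,N
\]
for some constants $s,v\ge0$. In that case $\frac1n\E\|A\|^2\to v-s$, and $s$ and $v$ may be increased by the same amount. We need four properties.

\emph{(S1)} Scalar multiples and independent sums of smoothable sequences are smoothable. This follows by scaling and adding the couplings.

\emph{(S2)} If $A$ and $A'$ are independent, and $A+A'$ and $A'$ are smoothable, then so is $A$. Indeed, choose a common $s$ with $A'+\sqrt sN\simeq\sqrt{v'}N$ and $A+A'+\sqrt sN\simeq\sqrt vN$. Then $A+\sqrt{v'}N\simeq\sqrt vN$.

\emph{(S3)} If $R_j=c_j$, then $X_j$ is smoothable. If $R_i+R_j=w_{ij}$, then $h_{jj}X_j+h_{ij}X_i$ is smoothable. For the first claim, \eqref{fano} shows that $\h(h_{jj}X_j+N)$ is within $o(n)$ of its maximum under the power constraint, and \eqref{T2} applies. For the second, add \eqref{fano} to $nR_j\le I(X_j;Y_j|X_k)+o(n)$. This gives
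\[
nw_{ij}\le\h(h_{jj}X_j+h_{ij}X_i+N)-\h(N)+o(n),
\]
and \eqref{T2} applies again.

\emph{(S4)} If $X_1+\theta_1X_2$, $X_2+\theta_2X_3$, and $X_3+\theta_3X_1$ are smoothable and $\theta=\theta_1\theta_2\theta_3$ satisfies $|\theta|<1$, then $X_1,X_2,X_3$ are smoothable. By symmetry, it suffices to treat $X_1$. With an independent copy $X_1'$,
\[
(X_1+\theta_1X_2)+\theta_1\theta_2(X_3+\theta_3X_1')=(X_1+\theta X_1')+\theta_1(X_2+\theta_2X_3).
\]
By (S1) and (S2), $X_1+\theta X_1'$ is smoothable, say with constants $s,v$. Take independent copies $X^{(0)},X^{(1)},\dots$ of $X_1$, and let
\[
L=\sum_{l\ge0}\theta^lX^{(l)}=\sum_{l\ge0}\theta^{2l}\big(X^{(2l)}+\theta X^{(2l+1)}\big),
\]
which converges in mean square. Apply an independent copy of the coupling for $X_1+\theta X_1'$ to each bracket. The root mean square error is multiplied by at most $1/(1-\theta^2)$, so $L$ is smoothable with constants $s/(1-\theta^4)$ and $v/(1-\theta^4)$. Finally, $L=X^{(0)}+\theta L'$, where $L'$ has the law of $L$ and is independent of $X^{(0)}$. By (S2), $X^{(0)}$ is smoothable.

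\subsection{A tight pairwise constraint forces the 3-user constraint}
\begin{lemma}
\label{Key}
If $R_i+R_j=w_{ij}$, $R_j>0$, and $X_j$ is smoothable, then $R_1+R_2+R_3\le t_j$.
\end{lemma}
\begin{proof}
Write
\[
X=h_{jj}X_j,\qquad W=h_{ij}X_i+Z_j,\qquad V=h_{kj}X_k,\qquad B=V+W,
\]
so that $Y_j=X+B$. Let $u=1+S_{jj}+S_{ij}$. Add \eqref{fano} to $nR_j\le\h(Y_j)-\h(B)+o(n)$, and use $\h(B)-\h(W)=I(V;B)$. This gives
\begin{equation}
\label{pairF}
n(R_i+R_j)\le\h(Y_j)-\h(N)-I(V;B)+o(n).
\end{equation}
Since $\h(Y_j)-\h(N)\le nt_j$, it suffices to show that $nR_k\le I(V;B)+o(n)$.

Let $X+\sqrt sN\simeq\sqrt vN$. By \eqref{fano}, $0<R_j\le C(v-s)$, so $\kappa=\sqrt v-\sqrt s$ is positive. Define
\[
\tau=\frac{\kappa}{2u},\qquad \bar V=V-\E[V|B],\qquad Q=\tau\bar V+N,\qquad J=I(V;Q|B),
\]
and let $\mu=\E\|\bar V\|^2\le nS_{kj}$. An \emph{admissible copy} of a random vector $A$ is a vector $\tilde A$, jointly distributed with $(V,B)$, that has the law of $A$, is independent of $B$, and satisfies $I(V;\tilde A|B)\le J$. Let
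\[
\omega(A)=\sup\E\langle\tilde A,\bar V\rangle,
\]
where the supremum is over admissible copies. We bound $\omega(X)$ from both sides to show that $J=o(n)$.

\emph{Step 1: $\omega(X)\le uJ+o(n)$.} Let $\tilde X$ be an admissible copy of $X$. Then $B+\tilde X$ has the law of $Y_j$, so
\begin{equation}
\label{step1}
\h(Y_j)=I(V;B+\tilde X)+\h(W+\tilde X|V)\le I(V;B)+J+\h(W+\tilde X).
\end{equation}
The vector $W+\bar V$ is a function of $B$, and $\tilde X$ is centered and independent of $B$. Hence $\E\langle\tilde X,W\rangle=-\E\langle\tilde X,\bar V\rangle$, and
\[
\E\|W+\tilde X\|^2\le nu-2\E\langle\tilde X,\bar V\rangle.
\]
The general bound $\h(A)\le\frac n2\log(2\pi u)+\E\|A\|^2/(2u)$ now gives
\[
\h(W+\tilde X)-\h(N)\le nw_{ij}-\tfrac1u\E\langle\tilde X,\bar V\rangle.
\]
Insert this and \eqref{step1} into \eqref{pairF}. Since $R_i+R_j=w_{ij}$, we get $\E\langle\tilde X,\bar V\rangle\le uJ+o(n)$, where the error term does not depend on $\tilde X$.

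\emph{Step 2: $\omega(N)\ge J/\tau$.} We have
\[
\E\,D(P_{Q|B}\|P_N)=\E\,D(P_{Q|V,B}\|P_N)-J=\tfrac12\tau^2\mu-J.
\]
Apply \eqref{T2} conditionally on $B$, and draw the coupled vector $\tilde N$ using only $(Q,B)$ and fresh randomness. Then $\tilde N$ is standard Gaussian given $B$, and $I(V;\tilde N|B)\le J$ by data processing. Thus $\tilde N$ is an admissible copy of $N$, and $\E\|Q-\tilde N\|^2\le\tau^2\mu-2J$. Since $\E\langle Q,\bar V\rangle=\tau\mu$,
\[
\E\langle\tilde N,\bar V\rangle=\tau\mu-\E\langle Q-\tilde N,\bar V\rangle\ge\tau\mu-\frac{\E\|Q-\tilde N\|^2}{2\tau}-\frac{\tau\mu}{2}\ge\frac J\tau.
\]

\emph{Step 3: $\omega(X)\ge\kappa\,\omega(N)-o(n)$.} The value $\omega(A)$ depends only on the law of $A$. It is positively homogeneous, and $\omega(A)\le(\mu\E\|A\|^2)^{1/2}$. It is also subadditive, even for dependent summands. To see this, let $A=A_1+A_2$ and let $\tilde A$ be an admissible copy of $A$. Using fresh randomness, draw $(\tilde A_1,\tilde A_2)$ from the conditional law of $(A_1,A_2)$ given $A=\tilde A$. By data processing, these are admissible copies of $A_1$ and $A_2$, and their sum is $\tilde A$. Hence $\omega(A)\le\omega(A_1)+\omega(A_2)$.

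By smoothability, $\sqrt vN$ has the law of $X+\sqrt sN+F$ for some $F$ with $\E\|F\|^2=o(n)$. Therefore
\[
\sqrt v\,\omega(N)\le\omega(X)+\sqrt s\,\omega(N)+o(n).
\]

\emph{Step 4.} The three steps give $2uJ=\kappa J/\tau\le uJ+o(n)$, so $J=o(n)$. Note that $J=I(V;\tau V+N|B)$. Take $\lceil\tau^{-2}\rceil$ observations of the form $\tau V+N$ with independent noises. The observation $V+N$ is a degraded version of them, and they are conditionally independent given $(V,B)$. Hence
\[
I(V;V+N|B)\le\lceil\tau^{-2}\rceil J=o(n).
\]
By \eqref{fano}, $nR_k\le I(V;V+N)+o(n)\le I(V;B)+o(n)$.
\end{proof}

\subsection{Completion of the proof}
Suppose that the interference is strictly strong, that $\Cc=\Co$, and that $i\to j$ is binding. We show that $\Sigma\le t_j$, using the two cases of Appendix \ref{AppGeo}.

In Case 1, exchange the labels 2 and 3 if necessary, so that $\{i,j\}$ is $\{1,2\}$ or $\{2,3\}$. Take codes for the point \eqref{point1}. By (S3), $X_1$ is smoothable. The equality $R_1+R_2=m_{12}$ implies that $R_2=c_2$ or $R_1+R_2\in\{w_{12},w_{21}\}$. Either way, (S1)--(S3) show that $X_2$ is smoothable. In the same way, $R_2+R_3=m_{23}$ shows that $X_3$ is smoothable. Since $R_i+R_j=m_{ij}=w_{ij}$, Lemma \ref{Key} gives $\Sigma\le t_j$.

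In Case 2, all pairs are coupled. No receiver can have two binding links, because the point in Lemma \ref{Geo}(c) would then contradict (S3) and Lemma \ref{Key}. Since each pair has a binding link, the binding links form a directed cycle, say $1\to2\to3\to1$. Take codes for the point \eqref{point2}. By (S1) and (S3), the three sums in (S4) are smoothable for
\[
\theta_1=\frac{h_{22}}{h_{12}},\qquad\theta_2=\frac{h_{33}}{h_{23}},\qquad\theta_3=\frac{h_{11}}{h_{31}}.
\]
Strictly strong interference gives $|\theta_1\theta_2\theta_3|<1$. Thus $X_j$ is smoothable by (S4), and Lemma \ref{Key} again gives $\Sigma\le t_j$.

\section{Proof of Theorem \ref{Thm}(b)}
\label{AppAch}
By \eqref{outer}, it suffices to achieve an arbitrary $R\in\Co$. If no receiver is overloaded, this follows from Lemma \ref{Geo}(b). If some pair is coupled, its binding link is not slack, so that link ends at a receiver which is not overloaded. We may therefore assume that one or two receivers are overloaded.

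If two are overloaded, then exactly one pair is coupled. Indeed, at least one is coupled by assumption. All binding links end at the third receiver, so two coupled pairs would make that receiver overloaded by Lemma \ref{Geo}(c).

\subsection{Rate splitting}
We split $R_k=r_k+b_k$ into a common rate $r_k$ and a private rate
\begin{equation}
\label{split}
b_k=\min\{R_k,\ \Sigma-m_{ij}\},\qquad\{i,j,k\}=\{1,2,3\}.
\end{equation}
There is one exception: if exactly one receiver is overloaded, then its user has private rate zero. We have $b_k\ge0$, because $(R_i,R_j,R_k)=(c_i,m_{ij}-c_i,0)$ belongs to $\Co$ and so $\Sigma\ge m_{ij}$.

For an overloaded receiver $j$, define
\[
G_j=\min\left\{\tfrac12\log S_{ij}-b_i,\ \tfrac12\log S_{kj}-b_k\right\}.
\]
We claim that
\begin{gather}
G_j\ge R_j+r_i+r_k,\label{A1}\\
b_j=0\quad\text{or}\quad G_j\ge c_j.\label{A2}
\end{gather}
Since $R\in\Co$, we have $r_k=[R_k-\Sigma+m_{ij}]^+\le m_{ij}-R_i-R_j$. As $i\to j$ is slack,
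\[
\tfrac12\log S_{ij}-b_i\ge m_{ij}-b_i\ge R_j+r_i+r_k.
\]
Exchanging $i$ and $k$ completes the proof of \eqref{A1}. For \eqref{A2}, we may assume that two receivers are overloaded. Then at least one of $\{i,j\}$ and $\{j,k\}$ is uncoupled, which gives $\Sigma\le m_{ij}+m_{jk}-c_j$. Hence $b_i\le m_{ij}-c_j$ and $b_k\le m_{jk}-c_j$, so $G_j\ge c_j$.

For a receiver $j$ that is not overloaded, we claim that the other two users can be labeled so that
\begin{equation}
\label{D}
b_k\le t_j-w_{ij},\qquad b_i\le\Sigma-m_{jk},\qquad m_{jk}\in\{w_{kj},\ c_j+c_k\}.
\end{equation}
If one receiver is overloaded, call it $k$, so that $b_k=0$. If two are overloaded, let $i\to j$ be the binding link of the coupled pair, so that $b_k\le\Sigma-m_{ij}\le t_j-w_{ij}$. In both cases the second relation follows from \eqref{split}. The third holds because receiver $k$ is overloaded, so $j\to k$ is not binding.

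\subsection{Inputs and syndromes}
Choose nonzero real steps $\Delta_l=\eta\delta_l$, $l=1,2,3$, with fixed $\delta_l$ and small $\eta>0$, such that
\begin{equation}
\label{align}
h_{ij}\Delta_i=h_{kj}\Delta_k\quad\text{for each overloaded receiver }j.
\end{equation}
This is possible because there are at most two such equations, and they concern different pairs.

Let $\Gamma_l\sim\mathcal{N}(0,P)$ be independent. Let $U_l$ be $\Gamma_l/\Delta_l$ rounded toward zero if $|\Gamma_l|\le1/\eta$, and let $U_l=0$ otherwise. The input $X_l=\Delta_lU_l$ is centered and finitely valued, and its power is less than $P$. As $\eta\to0$, for every $A\subseteq\{1,2,3\}$,
\begin{align}
H(U_l)&=\tfrac12\log(2\pi eP/\Delta_l^2)+o(1),\label{quant}\\
I(U_A;Y_j|U_{A^c})&=C\Big(\sum_{l\in A}S_{lj}\Big)+o(1).\label{gauss}
\end{align}
The first relation is the usual quantization limit \cite[Sec. 8.3]{CT}. The second follows from the Gaussian upper bound and lower semicontinuity of mutual information.

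Bold letters denote i.i.d. blocks of length $n$, and $\bar H,\bar I,\bar\h$ denote quantities divided by $n$. For fixed $\eta$, choose a prime $p$ so large that reduction modulo $p$ is injective on the alphabet of each $U_l$ and of each $U_i+U_k$. We use the following standard property of linear hashing.

\begin{lemma}
\label{Hash}
Consider finitely many triples $(U,T,\rho)$, where $U$ takes values in $\mathbb{F}_p$, $T$ is side information, and $\rho>0$. There is a sequence of matrices $M$ over $\mathbb{F}_p$ with $n$ columns such that, for every triple,
\[
\bar H(\bU|\bT,M_\rho\bU)\to[H(U|T)-\rho]^+,
\]
where $M_\rho$ consists of the first $\lceil n\rho/\log p\rceil$ rows of $M$.
\end{lemma}
\begin{proof}
For every $M$, the left side is at least $[H(U|T)-\rho]^+-(\log p)/n$. Now choose $M$ uniformly at random and fix $\epsilon>0$. Consider the list of sequences whose conditional probability given $\bT$ is at least $e^{-n(H(U|T)+\epsilon)}$. It contains $\bU$ with probability tending to one. The expected number of other members with the same syndrome as $\bU$ is at most $e^{n(H(U|T)+\epsilon-\rho)}$. By Jensen's inequality, the average of the left side over $M$ is at most $[H(U|T)+\epsilon-\rho]^++o(1)$. Hence the nonnegative excess over the lower bound has vanishing mean. So does its sum over all triples, and a suitable $M$ exists.
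\end{proof}

Let $\rho_l=H(U_l)-b_l$, which is positive for small $\eta$. Define the syndromes $\sigma_l=M_{\rho_l}\bU_l$ and $\sigma=(\sigma_1,\sigma_2,\sigma_3)$. We choose $M$ by Lemma \ref{Hash} for the finitely many triples used below. The symbols $\approx$, $\lesssim$, $\gtrsim$ denote relations that hold up to an additive term which vanishes when first $n\to\infty$ and then $\eta\to0$. In particular, for $l\notin F\subseteq\{1,2,3\}$,
\begin{equation}
\label{hashU}
\bar H(\bU_l|\sigma_l)\approx b_l,\qquad
\bar H(\bU_l|\bY_j,\bU_F,\sigma_l)\approx[b_l-I(U_l;Y_j|U_F)]^+.
\end{equation}

Treat each block as one channel symbol, and use superposition coding with cloud center $\sigma_l$ and satellite $\bU_l$. Each receiver first decodes the three common messages as in a MAC, and then its own private message. Write $r_A=\sum_{l\in A}r_l$, and define $b_A$ and $R_A$ likewise. By the standard analysis of this scheme \cite{HK}, $R\in\Cc$ provided that, at every receiver $j$,
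\begin{align}
\bar I(\sigma_A;\bY_j|\sigma_{A^c})&\gtrsim r_A\quad\text{for all nonempty }A,\label{I1}\\
\bar I(\bU_j;\bY_j|\sigma)&\gtrsim b_j.\label{I2}
\end{align}
The vanishing terms are absorbed by lowering each positive component rate by an arbitrarily small amount. It remains to check \eqref{I1} and \eqref{I2}.

\subsection{Overloaded receivers}
Let receiver $j$ be overloaded. Let $a$ be the common value in \eqref{align}, and put $V=U_i+U_k$ and $\lambda=\frac12\log(2\pi e/a^2)$. Then $Y_j=h_{jj}X_j+aV+Z_j$. Adding independent uniform noise to the integer $V$ gives, for any estimate $f(T)$,
\[
H(V|T)\le\tfrac12\log\Big(2\pi e\big(\E(V-f(T))^2+\tfrac1{12}\big)\Big).
\]
With the estimates $0$ and $Y_j/a$, we obtain
\[
H(V)\lesssim\lambda+C(S_{ij}+S_{kj}),\qquad H(V|Y_j)\lesssim\lambda+c_j.
\]
By linearity, $(\sigma_i,\sigma_k)$ determines $M_\rho\bV$ for $\rho=\min\{\rho_i,\rho_k\}$. By \eqref{quant}, $\rho\approx\lambda+G_j$. Since $G_j\le C(S_{ij}+S_{kj})$, Lemma \ref{Hash} and \eqref{hashU} give
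\begin{align}
\bar H(\bV|\sigma_i,\sigma_k)&\lesssim\min\{b_i+b_k,\ C(S_{ij}+S_{kj})-G_j\},\label{V1}\\
\bar H(\bV|\bY_j,\sigma_i,\sigma_k)&\lesssim[c_j-G_j]^+.\label{V2}
\end{align}

Suppose first that $A$ contains an interferer, say $i$. Put
\[
\xi=\min\{b_k+C(S_{ij}),\ C(S_{ij}+S_{kj})\}.
\]
Since $\sigma_{A^c}$ is a function of $(\bU_j,\sigma_k)$, relations \eqref{gauss} and \eqref{hashU} give
\begin{align*}
\bar\h(\bY_j|\sigma_{A^c})-\h(Z_j)&\ge\bar\h(\bY_j|\bU_j,\sigma_k)-\h(Z_j)\\
&=\bar I(\bU_k;\bY_j|\bU_j,\sigma_k)+\bar I(\bU_i;\bY_j|\bU_j,\bU_k)\approx\xi.
\end{align*}
On the other hand, \eqref{V1} and $b_i\le C(S_{ij})-G_j$ give
\[
\bar\h(\bY_j|\sigma)-\h(Z_j)=\bar I(\bU_j,\bV;\bY_j|\sigma)\lesssim b_j+\xi-G_j.
\]
Subtracting and using \eqref{A1},
\[
\bar I(\sigma_A;\bY_j|\sigma_{A^c})\gtrsim G_j-b_j\ge r_1+r_2+r_3\ge r_A.
\]

The only other nonempty set is $A=\{j\}$. By \eqref{V2} and \eqref{A1},
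\[
\bar I(\bU_j;\bY_j|\sigma_i,\sigma_k)\ge\bar I(\bU_j;\bY_j,\bV|\sigma_i,\sigma_k)-\bar H(\bV|\bY_j,\sigma_i,\sigma_k)\gtrsim\min\{c_j,G_j\}\ge R_j.
\]
Subtracting $\bar I(\bU_j;\bY_j|\sigma)\lesssim b_j$ proves \eqref{I1} for this set.

Condition \eqref{I2} is trivial if $b_j=0$. Otherwise $G_j\ge c_j$ by \eqref{A2}. Then \eqref{V2} and Lemma \ref{Hash} give
\[
\bar H(\bU_j|\bY_j,\sigma)\le\bar H(\bV|\bY_j,\sigma_i,\sigma_k)+\bar H(\bU_j|\bY_j,\bV,\sigma_j)\lesssim[b_j-c_j]^+=0,
\]
which proves \eqref{I2}.

\subsection{The other receivers}
Let receiver $j$ not be overloaded, label the other users as in \eqref{D}, and put $\phi(A)=C(\sum_{l\in A}S_{lj})$. By Lemma \ref{Geo}(b),
\begin{equation}
\label{mac}
R_A\le\phi(A)\quad\text{for all }A.
\end{equation}
Let $E_A=\bar H(\bU_{A^c}|\bY_j,\sigma_{A^c})$ and $\bU=(\bU_1,\bU_2,\bU_3)$. By the chain rule,
\begin{align*}
\bar I(\sigma_A;\bY_j|\sigma_{A^c})&=\bar I(\bU_{A^c};\bY_j|\sigma_{A^c})+\bar I(\bU_A;\bY_j|\bU_{A^c})-\bar I(\bU;\bY_j|\sigma)\\
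&\gtrsim(b_{A^c}-E_A)+\phi(A)-(b_1+b_2+b_3)=\phi(A)-b_A-E_A.
\end{align*}
It therefore suffices to prove
\begin{equation}
\label{goal}
E_A\lesssim\phi(A)-R_A\quad\text{for all }A.
\end{equation}
Indeed, the nonempty sets then give \eqref{I1}, and the empty set gives \eqref{I2}.

Expand $E_A$ by the chain rule, taking the users of $A^c$ in the order $k,i,j$, and bound each term by \eqref{hashU}. If $k\in A^c$, its term is at most $[b_k-(t_j-w_{ij})]^+=0$, by \eqref{D}. If neither $i$ nor $j$ belongs to $A^c$, then \eqref{goal} follows from \eqref{mac}. If exactly one of them does, call it $l$. Its term is at most
\[
[b_l-\phi(A\cup\{l\})+\phi(A)]^+\le\phi(A)-R_A,
\]
again by \eqref{mac}.

Finally, let both $i$ and $j$ belong to $A^c$, so that $A=\emptyset$ or $A=\{k\}$. Then
\[
E_A\lesssim[x]^++[y]^+=\max\{0,\,x,\,y,\,x+y\},
\]
where
\[
x=b_i-\phi(A\cup\{i,j\})+\phi(A\cup\{j\}),\qquad y=b_j-\phi(A\cup\{j\})+\phi(A).
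\]
By \eqref{mac}, each of $0$, $y$, and $x+y$ is at most $\phi(A)-R_A$. For $x$, we use the two alternatives in \eqref{D}. If $m_{jk}=w_{kj}$, then
\[
b_i\le t_j-w_{kj}\le\phi(A\cup\{i,j\})-\phi(A\cup\{j\}),
\]
so $x\le0$. If $m_{jk}=c_j+c_k$, then $b_i\le\Sigma-c_j-c_k$. Together with $\phi(A\cup\{j\})\le\phi(A)+c_j$, this gives
\[
x\le\phi(A)+\Sigma-c_k-\phi(A\cup\{i,j\}).
\]
For $A=\emptyset$, the right side is $\Sigma-c_k-w_{ij}\le0$. For $A=\{k\}$, it is $\phi(A)-c_k+\Sigma-t_j\le\phi(A)-R_k$. This proves \eqref{goal}, and hence $R\in\Cc$.

\end{document}
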